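\documentclass[12pt]{article}

\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}

\title{On Integral Polynomial Constraints and Moment Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether the conic derivation of the Kalman-Yakubovich-Popov Lemma due to Vladu, Megretski and Rantzer extends to supply rates which are homogeneous polynomials of even degree $p \geq 4$. For a controllable linear system, the resulting test is lossless exactly when the state is scalar. With two or more states, the valid integral constraints do not even form a semialgebraic set. The lemma is nevertheless recovered once the storage function is given memory: a supply rate which is convex in the input satisfies a strict integral constraint if and only if it has a strict storage function of the same degree $p$ in the state and finitely many filtered copies of the input. Convexity cannot be omitted, but it can be traded for an arbitrarily small penalty on the derivative of the input. For the $L_p$-gain of a stable, strictly proper single-input single-output system of order $n$, smooth storage functions without memory lose at most a factor $2n$, and they can lose a positive power of $n$. Finally, for every $p \in [1,\infty]$ other than $2$, the $L_p$-gain of fourth order systems is not definable in any o-minimal structure. This rules out an exact bounded real lemma of fixed size, with semialgebraic data, over the semidefinite, power or exponential cones.
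\end{abstract}

\section{Introduction}
The Kalman-Yakubovich-Popov (KYP) Lemma reduces an inequality over all trajectories of a linear system to an inequality over vectors. If a quadratic supply rate has nonnegative integral along the trajectories of a controllable system, then it dominates the derivative of a quadratic storage function \cite{willems1971,rantzer1996}. The storage function thus has the same degree as the supply rate, and it depends on the current state alone, see also \cite{trentelman1997}.

Several recent works explain linear-quadratic theory as a linear theory on the positive semidefinite cone, e.g., \cite{bamieh2024,pates2024,briat2026}. The treatment by Vladu, Megretski and Rantzer \cite{vmr} separates the KYP Lemma into two parts. The first is a duality between integral linear constraints and conic inequalities, which is valid on general convex cones and also yields an $L_1$-gain test for positive systems. The second is a decomposition of positive semidefinite trajectories into trajectories of rank one \cite[Theorem 4]{vmr}.

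Nothing in the first part is tied to the degree two. A homogeneous polynomial of even degree $p$ is a linear functional on the cone of moments of order $p$, and a linear system induces linear dynamics on that cone. It is therefore natural to ask whether the second part survives as well. Is there a KYP Lemma of degree $p$, and is there a cone which does for the $L_p$-gain what the semidefinite cone does for the $L_2$-gain?

Polynomial storage functions are widely used as sufficient conditions, both in control \cite{ebenbauer2006} and, under the name of systematic integration by parts, in analysis \cite{jungel2006}. The converse results known to us let the degree grow. On compact sets, polynomials of increasing degree give asymptotically sharp bounds \cite{lasserre2008,tobasco2018}, and asymptotically stable homogeneous vector fields have rational Lyapunov functions \cite{ahmadi2020}. On the negative side, the degree of common Lyapunov functions for planar switched systems cannot be bounded \cite{mason2006}, stability under switching in discrete time is not a semialgebraic property \cite{kozyakin1990}, and nonlinear systems may lack smooth storage functions \cite{rosier2000}. These results suggest that the KYP Lemma fails in higher degree. They do not say how much is lost for a single linear time-invariant system, or whether the loss can be avoided in a fixed degree. For formulas and bounds on induced norms of linear systems, see \cite{chellaboina2000}.

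The purpose of the present paper is to answer these questions for controllable systems. We show that in even degree $p \geq 4$, the conic test is lossless only for a scalar state, and that no other semialgebraic test can replace it (Theorem \ref{thm:dichotomy}). We then prove a KYP Lemma in every even degree for supply rates which are convex in the input (Theorem \ref{thm:kyp}). In it, the degree of the storage function is kept and the state is extended by a linear filter. For $L_p$-gains, we show that the worst-case loss without a filter lies between two positive powers of the order of the system (Theorem \ref{thm:gap}), and that a broad class of exact finite tests is excluded for every $p \neq 2$ (Theorem \ref{thm:wild}). To the best of our knowledge, these four results are new.

Section \ref{sec:prelim} fixes the notation and describes the moment cone. The results are stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}, and Section \ref{sec:conclusions} contains concluding comments.

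\section{Preliminaries} \label{sec:prelim}
We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}_p$ for the $L_p$-norm and $q$ for the exponent conjugate to $p$. The circle $\T = \R/2\pi\mathbb{Z}$ and its powers carry normalized Lebesgue measure, and $\norm{\cos}_p$ is taken on $\T$. The unit vectors in $\R^2$ are $e_1, e_2$, and
$$J = \begin{pmatrix} 0 & 1 \\ -1 & 0 \end{pmatrix}, \qquad e^{\theta J} e_1 = \begin{pmatrix} \cos\theta \\ -\sin\theta \end{pmatrix}.$$
We set $s_+ = \max(s,0)$, and $C$ denotes a positive constant which may change between occurrences.

Throughout, we consider a \emph{controllable} system
\begin{equation} \label{eq:sys}
\dot{x} = Ax + Bu, \qquad x \in \R^n, \quad u \in \R^m, \quad n, m \geq 1,
\end{equation}
and write $z = (x,u)$. A trajectory is a solution with $x$ locally absolutely continuous and $u$ locally in $L_p$. Unless stated otherwise, $p$ is a positive even integer, and a \emph{form} is a real homogeneous polynomial of degree $p$. For a $C^1$ function $V$ of the state, $\dot{V}$ denotes the function $\nabla V(x)^T (Ax + Bu)$ of $z$.

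\begin{definition}
A form $w(z)$ is dissipative if $\int_{\R} w(z(t)) \dd t \geq 0$ for every compactly supported trajectory. It is strictly dissipative if $w - \eps |z|^p$ is dissipative for some $\eps > 0$. A storage function for $w$ is a $C^1$ function $V$ of the state such that $\dot{V} \leq w$ everywhere. If $V$ is a form, we call it a storage form.
\end{definition}

As in \cite{vmr}, no sign condition is imposed on $V$. A form which has a storage function is clearly dissipative.

To place these notions in the setting of \cite{vmr}, let $Z^*$ and $X^*$ be the spaces of forms in $z$ and in $x$, with duals $Z$ and $X$. Denote evaluation at $z$ by $z^{\otimes p} \in Z$. The \emph{moment cone} $K \subseteq Z$ consists of all finite sums of such evaluations. It is closed, since it is generated by a compact set on which the functional $|z|^p$ equals one, and $K^*$ is the cone of nonnegative forms. Define $E, L: Z \to X$ by $E^*(V) = V$ and $L^*(V) = \dot{V}$. Every trajectory then gives a rank one solution $Q = z^{\otimes p}$ of $\frac{d}{dt}E(Q) = L(Q)$, and the storage forms for $w$ are the solutions of the conic inequality
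\begin{equation} \label{eq:conic}
L^*(V) - w \preceq_{K^*} 0.
\end{equation}
For $p = 2$, $K$ is the positive semidefinite cone. We use the following result \cite[Theorem 1]{vmr}: if $L(K) = X$, then \eqref{eq:conic} is solvable if and only if $w(Q) \geq 0$ for all $Q \in K$ with $L(Q) = 0$.

We also use two properties of o-minimal structures on the real field \cite{dries1998}. First, the definable sets include the semialgebraic sets and are closed under first order formulas, so that suprema and upper limits of definable functions are definable. Second, a definable subset of $\R$ is a finite union of points and intervals. The semialgebraic sets form such a structure. There is a larger one which contains the exponential function, and hence all power functions \cite{wilkie1996}.

The following consequences of controllability will be needed repeatedly.
\begin{lemma} \label{lem:basic}
For the system \eqref{eq:sys}, the following statements hold.
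\begin{enumerate}
\item[(a)] There is a bounded matrix function $\Gamma$, supported in $[0,1]$, such that $(x,u) = \Gamma * e$ solves $\dot{x} = Ax + Bu + e$ for every $e \in L_p$.
\item[(b)] If $w$ is dissipative, then $w(0,u) \geq 0$ for all $u$, and there is a constant $C$ such that all trajectories satisfy
$$\int_{t_0}^{t_1} w(z) \dd t \geq -C \big( |x(t_0)|^p + |x(t_1)|^p \big), \qquad t_0 \leq t_1.$$
In particular, $w$ has nonnegative mean on periodic trajectories.
\item[(c)] $L(K) = X$. Moreover, a form with a storage function of class $C^p$ near the origin has a storage form.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), take as columns of $\Gamma$ bounded trajectories on $[0,1]$ which steer the unit vectors to zero.

The integral bound in (b) follows by connecting both endpoints to zero in unit time, with trajectories that depend linearly on the endpoints. Next, let $v(t) = u \cos \omega t$ on $[0,1]$ and $v(t) = 0$ elsewhere. By (a), $(0,v) + \Gamma * (Bv)$ is a compactly supported trajectory. The second term tends to zero in $L_p$ as $\omega \to \infty$, by the Riemann-Lebesgue lemma and dominated convergence. Hence $w(0,u) \geq 0$.

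For (c), note that a function with $\dot{V} \leq 0$ everywhere is constant, as any two states can be joined. Thus the convex cone $L(K)$ lies in no half-space, and so it equals $X$. Now let $V$ be a storage function for $w$, with homogeneous Taylor terms $V_1, \dots, V_p$. Suppose that $V_1, \dots, V_{j-1}$ vanish. Evaluate $\dot{V} \leq w$ at $sz$, divide by $s^j$ and let $s \downarrow 0$. For $j < p$ this gives $\dot{V}_j \leq 0$, so that $V_j = 0$. For $j = p$ it gives $\dot{V}_p \leq w$.
\end{proof}

By part (c), nothing is gained in our problem by allowing polynomial storage functions of higher degree.

\section{Results} \label{sec:results}
We first determine when the conic inequality is lossless. For $p = 2$, conditions (i)--(iii) below hold for every $n$ as a consequence of the KYP Lemma.

\begin{theorem} \label{thm:dichotomy}
Let $p \geq 4$ be even and let $(A,B)$ be controllable. Then these four conditions are equivalent:
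\begin{enumerate}
\item[(i)] Every dissipative form has a storage form.
\item[(ii)] Every $Q \in K$ with $L(Q) = 0$ is a limit of moments $\int_{\R} z(t)^{\otimes p} \dd t$ of compactly supported trajectories.
\item[(iii)] The set of dissipative forms is semialgebraic.
\item[(iv)] $n = 1$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:proofs}.
\end{proof}

To recover what is lost for $n \geq 2$, we append to \eqref{eq:sys} a chain of $N$ low-pass filters with time constant $h > 0$,
\begin{equation} \label{eq:filter}
h \dot{u}_j = u_{j-1} - u_j, \qquad j = 1, \dots, N, \qquad u_0 = u.
\end{equation}
The extended system has state $(x, u_1, \dots, u_N)$ and input $u$. The filter acts neither on $x$ nor on the supply rate. It only provides the storage function with additional arguments.

\begin{theorem}[KYP in degree $p$] \label{thm:kyp}
Let $p$ be even, let $(A,B)$ be controllable and let the form $w(x,u)$ be convex in $u$. Then these two conditions are equivalent:
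\begin{enumerate}
\item[(i)] There exist $N$, $h$ and a form $V(x, u_1, \dots, u_N)$ of degree $p$ whose derivative along \eqref{eq:sys} and \eqref{eq:filter} satisfies
$$\dot{V} < w(x,u) \qquad \text{for all } (x, u, u_1, \dots, u_N) \neq 0.$$
\item[(ii)] $w$ is strictly dissipative.
\end{enumerate}
In addition, if $w$ is merely dissipative, then there is a constant $C$ such that $w + C N^{-1/4} |z|^p$ has a storage form on the extended system for all large $N$, with $h = N^{-3/4}$.
\end{theorem}
\begin{proof}
See Section \ref{sec:proofs}.
\end{proof}

The convexity assumption cannot be removed, whichever stable linear filter is used.

\begin{proposition} \label{prop:nonconvex}
For every even $p \geq 4$, there exist a controllable system with $n = 2$, $m = 1$ and a strictly dissipative form which has no storage form on any extension of the system by a filter $\dot{\xi} = F\xi + G_1 x + G_2 u$ with $F$ Hurwitz.
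\end{proposition}

An integrator at the input, however, removes the obstruction for all supply rates.

\begin{corollary} \label{cor:general}
Let $p$ be even and let $(A,B)$ be controllable. A form $w(x,u)$ is dissipative if and only if, for every $\eps > 0$, the form $w(x,u) + \eps |(x,u,v)|^p$ has a storage form on some extension of the system
$$\dot{x} = Ax + Bu, \qquad \dot{u} = v$$
by a filter \eqref{eq:filter} driven by $v$.
\end{corollary}
\begin{proof}
See Section \ref{sec:proofs} for both statements.
\end{proof}

Some comments on these results follow.

\begin{remark}
Theorem \ref{thm:dichotomy} shows that the rank one decomposition in \cite[Theorem 4]{vmr} fails for $p \geq 4$ and $n \geq 2$, already for constant solutions. Indeed, suppose that $Q = \sum_i z_i(t)^{\otimes p}$ is constant, where each $z_i$ is a trajectory or has $x_i = 0$. Then $\sum_i |x_i(t)|^p$ is constant. For a dissipative $w$, Lemma \ref{lem:basic}(b) therefore bounds $\tau w(Q)$ from below uniformly in $\tau > 0$, so that $w(Q) \geq 0$. If every $Q \in K$ with $L(Q) = 0$ decomposed in this way, condition (i) would follow from \cite[Theorem 1]{vmr}.
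\end{remark}

\begin{remark}
The filter takes over the role of the decomposition. Each state of the extended system encodes an Euler approximation of a trajectory of \eqref{eq:sys}, so an integral constraint becomes a pointwise inequality. In discrete time, with a shift register as filter, this is the familiar observation that a function differs from its moving average by a coboundary, e.g., \cite{jenkinson2019}. The approximation of a delay by the chain \eqref{eq:filter} is also classical \cite{macdonald1978}. The difficulty in continuous time is that a finite chain smooths the input, and it is here that convexity enters.
\end{remark}

\begin{remark}
Condition (i) in Theorem \ref{thm:kyp} is the strict conic inequality of \cite[Theorem 2]{vmr} for the extended system. It asks that a form be positive definite. This can be certified by a linear matrix inequality after multiplication by a sufficiently high power of the squared norm \cite{reznick1995}. Storage functions that need additional variables are also known from a different setting, that of partial differential equations with quadratic supply rates \cite{pillai2002}.
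\end{remark}

\subsection{Applications}
We now turn to gains. In this subsection, a \emph{system of order $n$} is a controllable system \eqref{eq:sys} with $m = 1$ and $A$ Hurwitz, together with an output $y = c^T x$. Its impulse response is $g(t) = c^T e^{At} B$ for $t \geq 0$, and its gain $\gamma_p$ is the norm of $u \mapsto g * u$ on $L_p(\R)$.

For even $p$, let $\bar{\gamma}_p$ be the infimum of all $\gamma > 0$ such that $\gamma^p u^p - y^p$ has a storage function $V(x)$ of class $C^p$ near the origin. By Lemma \ref{lem:basic}(c), this is the bound delivered by \eqref{eq:conic}. The bounded real lemma says that $\bar{\gamma}_2 = \gamma_2$.

\begin{theorem} \label{thm:gap}
Let $p \geq 4$ be even.
\begin{enumerate}
\item[(a)] Every system of order $n$ satisfies $\gamma_p \leq \bar{\gamma}_p \leq \norm{g}_1 \leq 2n \gamma_p$.
\item[(b)] There is $\alpha_p > 0$ such that for each $n = 2^k$, $k \geq 1$, some system of order $n$ satisfies $\bar{\gamma}_p \geq n^{\alpha_p} \gamma_p > 0$. One may take $\alpha_4 = 0.033$.
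\item[(c)] For every system and every $\gamma > 0$, we have $\gamma_p < \gamma$ if and only if condition (i) in Theorem \ref{thm:kyp} holds for $w = \gamma^p u^p - y^p$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:proofs}.
\end{proof}

Part (c) is an exact bounded real lemma for $L_p$, but its size is not fixed in advance. The last result shows that this is not a defect of the moment cone. Here $p$ need not be an integer.

\begin{theorem} \label{thm:wild}
Let $1 \leq p \leq \infty$ and $p \neq 2$. On systems of order four, the function $(A,B,c) \mapsto \gamma_p$ is not definable in any o-minimal structure on the real field.
\end{theorem}
\begin{proof}
See Section \ref{sec:proofs}.
\end{proof}

\begin{remark}
Consider any conic inequality in spaces of fixed dimension, and suppose that the cone and the dependence of the data on $(A,B,c,\gamma)$ are definable in one o-minimal structure. Its solvability is then a definable condition. By Theorem \ref{thm:wild}, it can be equivalent to $\gamma_p \leq \gamma$, or to $\gamma_p < \gamma$, for all systems of order four only if $p = 2$. This covers products of polyhedral, semidefinite, moment, power and exponential cones with semialgebraic data. In particular, $N$ in Theorem \ref{thm:gap}(c) admits no bound in terms of $p$ and $n$ alone. For $p = 1$, it follows that the gain test for positive systems in \cite[Proposition 1]{vmr} has no counterpart of this kind for general systems.
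\end{remark}

\section{Proofs} \label{sec:proofs}
This section contains the proofs of all statements in Section \ref{sec:results}.

\begin{proof} \textbf{Theorem \ref{thm:dichotomy}}

\underline{$(i) \Leftrightarrow (ii)$:} The moments in condition (ii) form a convex cone $K_1$, since trajectories can be scaled and can be translated to have disjoint supports. This cone is contained in the closed convex cone $K_0 = K \cap \ker L$. The dual of $K_1$ consists of the dissipative forms. By Lemma \ref{lem:basic}(c) and \cite[Theorem 1]{vmr}, the dual of $K_0$ consists of the forms which have a storage form. The two duals agree if and only if $K_1$ is dense in $K_0$.

\underline{$(iv) \Rightarrow (i)$:} Let $w$ be dissipative and put $f(v) = A + Bv \in \R$. As $B \neq 0$, $f$ takes both signs. Given $v, v'$ with $f(v) > 0 > f(v')$, drive $x$ from $1$ to $2$ with $u = xv$ and back with $u = xv'$. By Lemma \ref{lem:basic}(b), the integral of $w$ over this loop is nonnegative, that is,
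$$\frac{2^p - 1}{p} \left( \frac{w(1,v)}{f(v)} - \frac{w(1,v')}{f(v')} \right) \geq 0.$$
Hence there is $\beta \in \R$ such that $\beta f(v) \leq w(1,v)$ whenever $f(v) \neq 0$, and by continuity for all $v$. Since $p$ is even, homogeneity gives $\beta x^{p-1}(Ax + Bu) \leq w(x,u)$ for $x \neq 0$, and thus everywhere. So $\beta x^p / p$ is a storage form.

\underline{$(i) \Rightarrow (iii)$:} The set of $w$ for which \eqref{eq:conic} is solvable is semialgebraic by the Tarski-Seidenberg theorem.

\underline{$(iii) \Rightarrow (iv)$:} Suppose that $n \geq 2$. We use the Brunovsk\'y form \cite{brunovsky1970}. After a state feedback and changes of basis, the smooth trajectories are the collections $(f_i, \dot{f}_i, \dots, f_i^{(n_i)})_{i \leq m}$, where the smooth functions $f_i$ are arbitrary, $n_1 \geq \dots \geq n_m \geq 0$ and $\sum n_i = n$. Put $\xi = (f_1, \dot{f}_1)$ if $n_1 \geq 2$. Otherwise $n_1 = n_2 = 1$, and we put $\xi = (f_1, f_2)$. In both cases $\xi$ is a linear function of $x$, and $\dot{\xi}$ is a linear function of $z$.

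For $a \in (-1,1)$, $\lambda \in \R$ and $\eps > 0$, define the form
\begin{equation} \label{eq:example}
w_{a,\lambda,\eps} = \big( |v|^2 + r(\xi) \big)^2 |\xi|^{p-4} - \lambda |\xi|^p,
\end{equation}
where $v = (\dot{\xi} - J\xi)/\eps$ and $r(\xi) = \xi_1^2 - \xi_2^2 - a|\xi|^2$. In polar coordinates $\xi = |\xi| e^{\theta J} e_1$, we have $r = |\xi|^2 (\cos 2\theta - a)$. The mean of $(\cos 2\theta - a)_+^2$ over $\T$ is
\begin{equation} \label{eq:Phi}
\Phi(a) = \frac{1}{\pi} \Big( \big( \tfrac12 + a^2 \big) \arccos a - \tfrac32 a \sqrt{1 - a^2} \Big).
\end{equation}
We claim that for all sufficiently small $\eps$, the form \eqref{eq:example} is dissipative if $\lambda < \Phi(a)$ and is not dissipative if $\lambda > \Phi(a)$.

Let $\lambda < \Phi(a)$. Choose a periodic function $\varphi$ with $\varphi'(\theta) = (\cos 2\theta - a)_+^2 - \Phi(a)$, and set $V = |\xi|^p \varphi(\theta)$, which is of class $C^1$. Since $\dot{\xi} = J\xi + \eps v$, we have for $|\xi| = 1$ that
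$$w_{a,\lambda,\eps} - \dot{V} \geq \big[ (|v|^2 + r)^2 - r_+^2 \big] + \Phi(a) - \lambda - C \eps |v|,$$
with $C$ independent of $\eps$. The bracket is nonnegative. As $|r| \leq 2$, it is at least $|v|$ when $|v| \geq 3$. The right-hand side is therefore nonnegative once $C\eps \leq 1$ and $3C\eps \leq \Phi(a) - \lambda$. By homogeneity and continuity, $V$ is a storage function.

Let instead $\lambda > \Phi(a)$. By approximating $\sqrt{(a - \cos 2t)_+}$ uniformly, choose a smooth $\pi$-periodic function $s$ such that the mean of $(s(t)^2 + \cos 2t - a)^2$ is less than $\lambda$. Since $I - e^{\pi J} = 2I$ is invertible, $\dot{\zeta} = J\zeta + s e_2$ has a $\pi$-periodic solution. The curve $\xi = e^{tJ} e_1 + \eps \zeta$ is smooth and periodic, and it satisfies $\dot{\xi}_1 = \xi_2$. In both cases above, it thus comes from a periodic trajectory, along which $v = s e_2$. For small $\eps$, the mean of \eqref{eq:example} on this trajectory is negative. By Lemma \ref{lem:basic}(b), this proves the claim.

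Consequently, $\Phi(a)$ is the supremum of those $\lambda$ for which $w_{a,\lambda,\eps}$ is dissipative for all small $\eps$. The coefficients of \eqref{eq:example} are rational in $(a,\lambda,\eps)$, so condition (iii) would make $\Phi$ semialgebraic. By \eqref{eq:Phi}, $\arccos$ would then be semialgebraic, which it is not.
\end{proof}

\begin{proof} \textbf{Theorem \ref{thm:kyp}}

We begin with the last statement, so let $w$ be dissipative and convex in $u$. Put $\nu(z) = |z|^p$, and assume that $h \leq 1$ and $h \norm{A} < 1$. All constants below depend only on $A$, $B$, $p$ and $w$. For two forms in $(x, u, u_1, \dots, u_N)$, we write $f_1 \sqsupseteq f_2$ if $f_1 - f_2$ has a storage form on the extended system. This relation is transitive, is preserved under sums and positive multiples, and is implied by $f_1 \geq f_2$.

We first find an Euler trajectory $z_N, \dots, z_1$ inside the extended state (Step 1). We then compare $w(z)$ with each $w(z_j)$ (Step 2), and bound the average of the latter from below (Step 3).

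\textit{Step 1:} Set $x_0 = x$, and define linear functions $x_1, \dots, x_N$ of the extended state by
\begin{equation} \label{eq:euler}
x_{j-1} = x_j + h (A x_j + B u_j).
\end{equation}
This is possible as $I + hA$ is invertible. If $\dot{x}_{j-1} = A x_{j-1} + B u_{j-1}$, then differentiating \eqref{eq:euler} gives
$$(I + hA) \dot{x}_j = A x_{j-1} + B u_{j-1} - B (u_{j-1} - u_j) = (I + hA)(A x_j + B u_j).$$
By induction, $\dot{x}_j = A x_j + B u_j$ for all $j$. Thus $z_j = (x_j, u_j)$ satisfies $h \dot{z}_j = z_{j-1} - z_j$ for $j \geq 1$, where $z_0 = z$.

For a form $f$ on $\R^{n+m}$, let $D_f(a,b) = f(a) - f(b) - \nabla f(b)^T (a - b)$. When $j \geq 1$, $h f(z_j)$ is a form in the extended state, and its derivative is $\nabla f(z_j)^T (z_{j-1} - z_j)$. Hence
\begin{equation} \label{eq:bregman}
f(z_{j-1}) - f(z_j) \sqsupseteq D_f(z_{j-1}, z_j).
\end{equation}
Since $\nu$ is convex, $D_\nu \geq 0$, and therefore
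\begin{equation} \label{eq:monotone}
\nu(z) \sqsupseteq \nu(z_j), \qquad 0 \leq j \leq N.
\end{equation}

\textit{Step 2:} Write $a - b = d = (d_x, d_u)$ and $\rho = |a| + |b|$. By Taylor's formula,
$$D_f(a,b) = \int_0^1 (1 - s) \, d^T \nabla^2 f(b + sd) \, d \dd s.$$
The block of $\nabla^2 w$ which corresponds to $u$ is positive semidefinite, so $D_w(a,b) \geq -C \rho^{p-2} |d_x| |d|$. Next, $\nabla^2 \nu(z) \succeq p |z|^{p-2} I$, and the integral $\int_0^1 (1-s) |b + sd|^{p-2} \dd s$ has a positive minimum on the compact set $\rho = 1$. Thus $D_\nu(a,b) \geq C^{-1} \rho^{p-2} |d|^2$. Completing the square in $|d|$, we find for every $\delta > 0$ that
$$D_{w + \delta\nu}(a,b) \geq -C \delta^{-1} \rho^{p-2} |d_x|^2.$$
For $(a,b) = (z_{j-1}, z_j)$, \eqref{eq:euler} gives $|d_x| \leq C h \rho$. Together with \eqref{eq:monotone}, this yields
$$D_{w + \delta\nu}(z_{j-1}, z_j) \geq -C \delta^{-1} h^2 \big( \nu(z_{j-1}) + \nu(z_j) \big) \sqsupseteq -2C \delta^{-1} h^2 \nu(z).$$
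We now sum \eqref{eq:bregman} with $f = w + \delta\nu$ and discard the nonnegative term $\delta \nu(z_j)$ to obtain
\begin{equation} \label{eq:compare}
w(z) + \big( \delta + C \delta^{-1} N h^2 \big) \nu(z) \sqsupseteq w(z_j), \qquad 1 \leq j \leq N.
\end{equation}

\textit{Step 3:} Fix any value of $(x, u, u_1, \dots, u_N)$. Define a function $\bar{z} = (\bar{x}, \bar{u})$ of time as follows. On $[-jh, -(j-1)h)$, $1 \leq j \leq N$, it equals $z_j$. On $[-Nh-1, -Nh)$ it is a trajectory from $0$ to $x_N$, bounded by $C|x_N|$. On $[0,1]$ it is a trajectory from $x_0$ to $0$, bounded by $C|x_0|$. Elsewhere it vanishes.

Let $\tilde{x}$ interpolate the values $\tilde{x}(-jh) = x_j$ linearly on $[-Nh, 0]$, and let it equal $\bar{x}$ elsewhere. Then $\tilde{x}$ is absolutely continuous, and by \eqref{eq:euler},
$$|\tilde{x} - \bar{x}| \leq C h |\bar{z}|, \qquad \dot{\tilde{x}} = A \tilde{x} + B \bar{u} + e, \qquad e = A(\bar{x} - \tilde{x}).$$
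By Lemma \ref{lem:basic}(a), $\hat{z} = (\tilde{x}, \bar{u}) - \Gamma * e$ is a compactly supported trajectory, and $\norm{\hat{z} - \bar{z}}_p \leq C h \norm{\bar{z}}_p$. Since $|w(a) - w(b)| \leq C (|a| + |b|)^{p-1} |a - b|$, dissipativity and H\"older's inequality give
\begin{equation*}
\begin{aligned}
0 \leq \int_{\R} w(\hat{z}) \dd t &\leq \int_{\R} w(\bar{z}) \dd t + C h \norm{\bar{z}}_p^p \\
&\leq h \sum_{j=1}^N w(z_j) + C \big( \nu(z_0) + \nu(z_N) \big) + C h^2 \sum_{j=1}^N \nu(z_j).
\end{aligned}
\end{equation*}
The last expression is thus a nonnegative form. Dividing by $Nh$ and using \eqref{eq:monotone}, we get
$$\frac{1}{N} \sum_{j=1}^N w(z_j) \sqsupseteq -C \Big( \frac{1}{Nh} + h \Big) \nu(z).$$
Combined with the average of \eqref{eq:compare} over $j$, this shows that
$$w + C \Big( \delta + \frac{N h^2}{\delta} + \frac{1}{Nh} + h \Big) \nu \sqsupseteq 0.$$
The choice $h = N^{-3/4}$, $\delta = N^{-1/4}$ proves the last statement of the theorem.

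\underline{$(ii) \Rightarrow (i)$:} Let $w - \eps\nu$ be dissipative. By Lemma \ref{lem:basic}(b), $w(0,u) \geq \eps |u|^p$. Compactness of the unit sphere then gives $M_1, M_2 > 0$ with $\nu \leq M_1 w + M_2 |x|^p$. Set $\eta = \eps/(2M_2)$. The form $w - \eps|x|^p$ is dissipative and convex in $u$, so by the above, $w - \eps|x|^p + \eta\nu \sqsupseteq 0$ for suitable $N$ and $h$. Hence, by \eqref{eq:monotone},
$$(1 + 2\eta M_1) w \geq w - \eps |x|^p + 2\eta\nu \sqsupseteq \eta\nu \sqsupseteq \frac{\eta}{N+1} \sum_{j=0}^N \nu(z_j).$$
The last form is positive definite in $(x, u, u_1, \dots, u_N)$, which gives condition (i).

\underline{$(i) \Rightarrow (ii)$:} By compactness, $\dot{V} \leq w - \eps\nu$ for some $\eps > 0$. Along a compactly supported trajectory, start the filter at rest. Its state tends to zero as $t \to \infty$, so the integral of $\dot{V}$ over $\R$ vanishes.
\end{proof}

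\begin{proof} \textbf{Proposition \ref{prop:nonconvex}}

Put $d = p/2 + 1$ and $a = \cos(\pi/d)$, and fix $0 < \lambda < \Phi(a)$ and $0 < \delta < 3^{-p/2} \lambda$. With $r$ as in \eqref{eq:example}, consider
$$\dot{x} = Jx + \eps e_2 u, \qquad w = \big( u^2 + r(x) \big)^2 |x|^{p-4} - \lambda |x|^p + \delta |z|^p.$$
By the proof of Theorem \ref{thm:dichotomy}, $w$ is strictly dissipative for small $\eps > 0$.

Suppose that $V(x,\xi)$ is a storage form on an extension as in the statement. As $F$ and $J$ have disjoint spectra, there is a matrix $\Pi$ with $\Pi J = F\Pi + G_1$. The function $\psi(\theta) = V(e^{\theta J} e_1, \Pi e^{\theta J} e_1)$ is a trigonometric polynomial in $2\theta$ of degree less than $d$. The values of $\psi'$ at $\theta_l = (2l+1)\pi/(2d)$, $0 \leq l < d$, therefore sum to zero. Moreover, $\cos 2\theta_l \leq a$, so we may consider the points
$$x = e^{\theta_l J} e_1, \qquad \xi = \Pi x, \qquad u = \pm \sqrt{a - \cos 2\theta_l}.$$
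Since $\dot{V}$ is affine in $u$, its average over the two signs is $\psi'(\theta_l)$. Its average over all the points is thus zero. But at each point, $\dot{V} \leq w \leq -\lambda + 3^{p/2} \delta < 0$, a contradiction.
\end{proof}

\begin{proof} \textbf{Corollary \ref{cor:general}}

The system with state $(x,u)$ and input $v$ is controllable, and $w$ does not depend on $v$. If $w$ is dissipative, the last statement of Theorem \ref{thm:kyp} therefore provides the storage forms. Conversely, these give $\int_{\R} \big( w + \eps |(x,u,\dot{u})|^p \big) \dd t \geq 0$ on all smooth compactly supported trajectories. Let $\eps \to 0$, and pass to general trajectories by mollification.
\end{proof}

The remaining proofs use lightly damped systems, whose gains are governed by convolution operators on a torus. The next lemma is a transference statement of the kind introduced by de Leeuw \cite{deleeuw1965}. We include a proof of the version we need.

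\begin{lemma} \label{lem:transfer}
Let $1 \leq p < \infty$, let $\omega \in \R^k$ have rationally independent entries, and let $\kappa$ be a real trigonometric polynomial on $\T^k$. As $\eps \downarrow 0$, the $L_p$-gain of the impulse response $g_\eps(t) = \eps e^{-\eps t} \kappa(t\omega)$, $t \geq 0$, tends to the norm of the operator $TU = \kappa * U$ on $L_p(\T^k)$.
\end{lemma}
\begin{proof}
For the lower bound, let $U$ be a real trigonometric polynomial, and apply the input $U(t\omega)$ on $[0,\tau]$. Up to a decaying transient, the output on this interval is $U_\eps(t\omega)$, where
$$\hat{U}_\eps(l) = \hat{U}(l) \sum_{l'} \frac{\eps \, \hat{\kappa}(l')}{\eps + i (l - l')^T \omega}, \qquad l \in \mathbb{Z}^k.$$
Letting $\tau \to \infty$, Weyl's equidistribution theorem shows that the gain is at least $\norm{U_\eps}_p / \norm{U}_p$. Since $U_\eps \to TU$ and trigonometric polynomials are dense, the lower limit of the gain is at least $\norm{T}$.

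For the upper bound, let $Y$ be the space of real trigonometric polynomials with frequencies among those of $\kappa$. It is finite-dimensional and translation invariant, and it contains the ranges of $T$ and $T^*$. Write $\norm{\cdot}_{r,I}$ for the $L_r$-norm with respect to normalized measure on an interval $I$. Given $\delta > 0$, equidistribution and compactness of the unit sphere of $Y$ provide $R > 0$ such that
$$\norm{f(\cdot\,\omega)}_{r,I} \leq (1 + \delta) \norm{f}_r, \qquad f \in Y, \quad r \in \{p,q\},$$
for all intervals $I$ of length $R$.

Take $u \in L_p(\R)$, $v \in L_q(\R)$ and two such intervals $I, I'$. The function $f(\theta) = R^{-1} \int_{I'} \kappa(\theta - s\omega) u(s) \dd s$ belongs to $Y$. For $\phi \in L_q(\T^k)$,
$$\int_{\T^k} f \phi = \frac{1}{R} \int_{I'} (T^*\phi)(s\omega) u(s) \dd s \leq (1 + \delta) \norm{T} \norm{\phi}_q \norm{u}_{p,I'}.$$
Hence $\norm{f}_p \leq (1+\delta) \norm{T} \norm{u}_{p,I'}$, and so
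$$\frac{1}{R^2} \int_I \int_{I'} v(t) \kappa\big( (t-s)\omega \big) u(s) \dd s \dd t \leq (1 + \delta)^2 \norm{T} \norm{v}_{q,I} \norm{u}_{p,I'}.$$
Now put $I' = [b, b+R]$ and $I = I' + a$, integrate over $b \in \R$ and use H\"older's inequality. With $\Delta(t) = (R - |t|)_+ / R^2$, it follows that convolution with $\Delta(t - a) \kappa(t\omega)$ has norm at most $(1+\delta)^2 \norm{T}$ on $L_p(\R)$.

The same bound holds after averaging over $a \geq 0$ with the density $\eps e^{-\eps a}$. This density has total variation $2\eps$ on $\R$, and $\Delta$ is a probability density on $[-R,R]$. The averaged kernel thus differs from $g_\eps$ by at most $2 \eps R \norm{\kappa}_\infty$ in $L_1$. Let first $\eps \to 0$ and then $\delta \to 0$.
\end{proof}

We shall also need the norm of the convolution $T_0$ with $2\cos\theta$ on $L_p(\T)$. Any $T_0 U$ can be written as $a \cos(\theta - \phi)$ with $a = 2 \int_{\T} U \cos(\cdot - \phi)$. For $1 < p < \infty$, H\"older's inequality therefore gives
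\begin{equation} \label{eq:T0}
\norm{T_0} = 2 \norm{\cos}_p \norm{\cos}_q,
\end{equation}
and the norm is attained at $U_*(\theta) = \sgn(\cos\theta) |\cos\theta|^{q-1}$.

\begin{proof} \textbf{Theorem \ref{thm:gap}}

\underline{Part (a):} The inequality $\gamma_p \leq \bar{\gamma}_p$ follows by integrating the dissipation inequality. For the next one, let $\delta > 0$ and define
$$H(t) = \delta + \int_t^\infty |g(s)| \dd s, \qquad V(x) = \int_0^\infty \frac{(c^T e^{At} x)^p}{H(t)^{p-1}} \dd t.$$
Then $V$ is a form. With $f(t) = c^T e^{At} x$, integration by parts and Young's inequality give
\begin{equation*}
\begin{aligned}
\dot{V} &= \int_0^\infty \frac{p f^{p-1} (f' + gu)}{H^{p-1}} \dd t \\
&= -\frac{y^p}{H(0)^{p-1}} + \int_0^\infty \Big( p (f/H)^{p-1} g u - (p-1) |g| (f/H)^p \Big) \dd t \\
&\leq -\frac{y^p}{H(0)^{p-1}} + \norm{g}_1 u^p.
\end{aligned}
\end{equation*}
Thus $\bar{\gamma}_p \leq H(0) = \norm{g}_1 + \delta$ for every $\delta > 0$. The last inequality is classical. Indeed, $\norm{g}_1$ is at most twice the sum of the Hankel singular values, each of which is at most $\gamma_2$ \cite[Chapter 4]{zhou1996}, and sinusoidal inputs show that $\gamma_2 \leq \gamma_p$.

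\underline{Part (b):} We exhibit a loss for one lightly damped oscillator and amplify it by tensor powers.

\textit{Step 1:} As $1 < q < 2$, the even function $|\cos\theta|^q$ is not a trigonometric polynomial. It thus has a nonzero cosine coefficient of some order $l > p$. For a suitable sign, the density $1 \pm \cos l\theta$ then defines an even probability measure $\mu$ on $\T$ with two properties: it agrees with Lebesgue measure on trigonometric polynomials of degree at most $p$, and
$$\sigma := \norm{\cos}_{L_q(\mu)} > \norm{\cos}_q.$$

Choose $\omega \in \R^k$ with rationally independent entries. On $\R^n = (\R^2)^{\otimes k}$, let
$$R_\theta = e^{\theta_1 J} \otimes \dots \otimes e^{\theta_k J}, \qquad e^{t\Omega} = R_{t\omega}, \qquad c = e_1^{\otimes k},$$
and consider the system
\begin{equation} \label{eq:tensor}
\dot{x} = (\Omega - \eps I) x + 2^k \eps \, c u, \qquad y = c^T x.
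\end{equation}
It is stable since $\Omega$ is skew-symmetric. It is controllable since the line $t\omega$ is dense in $\T^k$ and the vectors $R_\theta c$ span $\R^n$. Its impulse response is $\eps e^{-\eps t} \prod_i 2\cos\omega_i t$. Convolution with $\prod_i 2\cos\theta_i$ amounts to applying $T_0$ in one variable at a time, so Lemma \ref{lem:transfer} and \eqref{eq:T0} give
\begin{equation} \label{eq:true}
\lim_{\eps \downarrow 0} \gamma_p = \big( 2 \norm{\cos}_p \norm{\cos}_q \big)^k.
\end{equation}

\textit{Step 2:} Let $\gamma > \liminf_{\eps \downarrow 0} \bar{\gamma}_p$. Along a sequence $\eps \downarrow 0$, the supply rate $w = \gamma^p u^p - y^p$ then has storage forms, which we write as $V_\eps / \eps$. With $W_\eps(x) = \eps^{-1} \nabla V_\eps(x)^T \Omega x$, Euler's identity turns the dissipation inequality into
$$W_\eps - p V_\eps + 2^k u \, c^T \nabla V_\eps \leq w.$$
The function $\theta \mapsto W_\eps(R_\theta x)$ is a directional derivative on $\T^k$, and so it has mean zero for every $x$.

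Normalize the triples $(1, V_\eps, W_\eps)$ and pass to a convergent subsequence. The limit $(s, V, W)$ is nonzero, has $s \geq 0$ and satisfies
\begin{equation} \label{eq:limit}
W - pV + 2^k u \, c^T \nabla V \leq s w.
\end{equation}
Here $W(R_\theta x)$ still has mean zero. Moreover $\nabla V^T \Omega x = 0$, so $V$ is invariant under all $R_\theta$.

Suppose that $s = 0$. As $u$ is arbitrary in \eqref{eq:limit}, $c^T \nabla V$ vanishes identically. By invariance, so does $(R_\theta c)^T \nabla V$ for all $\theta$, and thus $V = 0$. Then $W \leq 0$, and the zero means force $W = 0$. This contradiction shows that $s > 0$.

\textit{Step 3:} Put $U_1 = U_* / (2\sigma^q)$ and $U(\theta) = \prod_i U_1(\theta_i)$. Since $\mu$ and $U_1$ are even, $2 \int U_1(\theta) e^{-\theta J} e_1 \dd\mu = e_1$. Also $\norm{U_1}_{L_p(\mu)} = 1/(2\sigma)$. For the product measure $\mu^k$, it follows that
$$2^k \int U(\theta) R_{-\theta} c \dd\mu^k = c, \qquad \int U^p \dd\mu^k = (2\sigma)^{-kp}.$$
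Insert $x = R_\theta c$ and $u = U(\theta)$ in \eqref{eq:limit}, and integrate with respect to $\mu^k$. Both $W(R_\theta c)$ and $y^p = \prod_i \cos^p \theta_i$ have degree at most $p$ in each $\theta_i$. Their integrals are therefore the same as for Lebesgue measure, namely $0$ and $\norm{\cos}_p^{kp}$. By invariance, $V(R_\theta c) = V(c)$ and $c^T \nabla V(R_\theta c) = (R_{-\theta} c)^T \nabla V(c)$. The left-hand side of \eqref{eq:limit} thus integrates to $-pV(c) + c^T \nabla V(c) = 0$, and we obtain
$$0 \leq \gamma^p (2\sigma)^{-kp} - \norm{\cos}_p^{kp}.$$
Hence $\liminf \bar{\gamma}_p \geq (2 \sigma \norm{\cos}_p)^k$. By \eqref{eq:true}, the system \eqref{eq:tensor} with $\eps$ small proves part (b) for any
$$0 < \alpha_p < \log_2 \big( \sigma / \norm{\cos}_q \big).$$

For $p = 4$, we may instead let $\mu$ be uniform on the six multiples of $\pi/3$. Then $\sigma^{4/3} = (1 + 2^{-1/3})/3 > 0.5979$. On the other hand, in terms of the beta function, $\norm{\cos}_{4/3}^{4/3} = \mathrm{B}(\frac76, \frac12)/\pi < 0.5799$. This permits $\alpha_4 = 0.033$.

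\underline{Part (c):} The form $w = \gamma^p u^p - y^p$ is convex in $u$. As $A$ is Hurwitz, $\norm{z}_p \leq C \norm{u}_p$ on compactly supported trajectories. So $w$ is strictly dissipative when $\gamma > \gamma_p$, and Theorem \ref{thm:kyp} applies. Conversely, the strict inequality in condition (i) persists when $\gamma$ is slightly decreased. Integrating it along responses from rest to compactly supported inputs gives $\gamma_p < \gamma$.
\end{proof}

\begin{proof} \textbf{Theorem \ref{thm:wild}}

By duality and time reversal, $\gamma_p = \gamma_q$. We may thus assume that $p = 1$ or $2 < p < \infty$. For $\eps > 0$, $\omega > 1$ and $\eta \in \R$, consider the system of order four given by
$$A = \begin{pmatrix} J & 0 \\ 0 & \omega J \end{pmatrix} - \eps I, \qquad B = 2\eps \begin{pmatrix} e_1 \\ e_1 \end{pmatrix}, \qquad c = \begin{pmatrix} e_1 \\ \eta e_1 \end{pmatrix}.$$
Its impulse response is $\eps e^{-\eps t} (2\cos t + 2\eta \cos\omega t)$. Suppose that the gain is definable. Then so is
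$$G(\omega, \eta) = \limsup_{\eps \downarrow 0} \gamma_p.$$
By Lemma \ref{lem:transfer}, $G(\omega,\eta)$ is the norm of the convolution with
\begin{equation*}
\begin{aligned}
&2\cos\theta_1 + 2\eta\cos\theta_2 &&\text{on } L_p(\T^2), &&\text{if $\omega$ is irrational}, \\
&2\cos\theta + 2\eta\cos\omega\theta &&\text{on } L_p(\T), &&\text{if $\omega$ is an integer}.
\end{aligned}
\end{equation*}
From $G$, we shall define a set of frequencies which contains infinitely many integers but no irrational number. Such a set is not a finite union of points and intervals, which contradicts o-minimality.

\textit{The case $p = 1$:} The norm of a convolution is now the $L_1$-norm of its kernel. For irrational $\omega$, it is even in $\eta$. For odd integers $\omega$, its derivative at $\eta = 0$ is the mean of $2 \sgn(\cos\theta) \cos\omega\theta$, which equals $\pm 4/(\pi\omega) \neq 0$. The set of $\omega$ for which $G(\omega,\cdot)$ is not even is therefore as required.

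\textit{The case $2 < p < \infty$:} We first show that for some $M > 0$,
\begin{equation} \label{eq:smooth}
\norm{b_1 \cos\theta_1 + b_2 \cos\theta_2}_r^2 \leq \norm{\cos}_r^2 \, (b_1^2 + M b_2^2), \qquad b_1, b_2 \in \R, \quad r \in \{p,q\}.
\end{equation}
The function $\psi(b) = \norm{\cos + b}_r^r$ is even. It is smooth for $|b| < 1$, because the zeros of $\cos\theta + b$ are then simple and $\cos\theta + b$ can be used as integration variable near them. So $\psi(b) \leq \psi(0) + C b^2$ for $|b| \leq 1/2$. Replacing $b$ by $b\cos\theta_2$ and integrating over $\theta_2$ gives \eqref{eq:smooth} for $|b_2| \leq |b_1|/2$. In the remaining range, \eqref{eq:smooth} follows from the triangle inequality, provided that $M \geq 5$.

Let $\omega$ be irrational and $\eta = \pm 1/M$. The image of $U \in L_p(\T^2)$ under the convolution can be written as
$$TU = a_1 \cos(\theta_1 - \phi_1) + \eta a_2 \cos(\theta_2 - \phi_2), \qquad a_i = 2 \int_{\T^2} U \cos(\theta_i - \phi_i).$$
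Put $S = (a_1^2 + a_2^2/M)^{1/2}$. By \eqref{eq:smooth} with $r = p$, we have $\norm{TU}_p \leq \norm{\cos}_p S$. By H\"older's inequality and \eqref{eq:smooth} with $r = q$,
$$S^2 = 2 \int_{\T^2} U \Big( a_1 \cos(\theta_1 - \phi_1) + \frac{a_2}{M} \cos(\theta_2 - \phi_2) \Big) \leq 2 \norm{U}_p \norm{\cos}_q S.$$
In view of \eqref{eq:T0}, it follows that $G(\omega, \pm 1/M) \leq \norm{T_0}$.

Now consider the extremal function $U_*$ of $T_0$. It is even, and it is not differentiable because $0 < q - 1 < 1$. Its cosine coefficient $\beta_\omega$ of order $\omega$ is therefore nonzero for infinitely many integers $\omega > 1$. For such $\omega$ and $\eta = \pm 1/M$, the convolution maps $U_*$ to $T_0 U_* \pm M^{-1} \beta_\omega \cos\omega\theta$. Since $L_p$ is strictly convex, one of these two functions has norm greater than $\norm{T_0 U_*}_p = \norm{T_0} \norm{U_*}_p$. Hence the definable set
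$$\big\{ \omega > 1 \;\big|\; \max\big( G(\omega, 1/M), G(\omega, -1/M) \big) > \norm{T_0} \big\}$$
contains infinitely many integers and no irrational number.
\end{proof}

\section{Conclusions} \label{sec:conclusions}
We have studied the conic approach of \cite{vmr} on moment cones of even degree $p \geq 4$. For a controllable system with at least two states, the rank one decomposition fails, and so does every exact semialgebraic test for dissipativity. For $L_p$-gains, smooth storage functions of the state do not even give a constant factor approximation. The duality part of the theory nevertheless leads to a lossless test in the original degree once the state is extended by a linear filter. This holds for strict constraints which are convex in the input, and for all constraints up to an arbitrarily small regularizing term.

Two quantitative questions remain open. Theorem \ref{thm:gap} places the worst-case loss without memory between $n^{\alpha_p}$ and $2n$, and we have not determined the correct exponent. Nor do we know whether the rate $N^{-1/4}$ in Theorem \ref{thm:kyp} is optimal, or how far it can be improved by adapting the filter to the poles of the system.

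\begin{thebibliography}{99}
\bibitem{ahmadi2020} A. A. Ahmadi and B. El Khadir. On algebraic proofs of stability for homogeneous vector fields. \emph{IEEE Transactions on Automatic Control} 65 (2020).
\bibitem{bamieh2024} B. Bamieh. Linear-quadratic problems in systems and controls via covariance representations and linear-conic duality: finite-horizon case. arXiv:2401.01422 (2024).
\bibitem{briat2026} C. Briat. Optimal control and dissipativity of linear Hermitian matrix-valued dynamical systems. arXiv:2606.08856 (2026).
\bibitem{brunovsky1970} P. Brunovsk\'y. A classification of linear controllable systems. \emph{Kybernetika} 6 (1970).
\bibitem{chellaboina2000} V. Chellaboina, W. M. Haddad, D. S. Bernstein and D. A. Wilson. Induced convolution operator norms of linear dynamical systems. \emph{Mathematics of Control, Signals, and Systems} 13 (2000).
\bibitem{dries1998} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
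\bibitem{ebenbauer2006} C. Ebenbauer and F. Allg\"ower. Analysis and design of polynomial control systems using dissipation inequalities and sum of squares. \emph{Computers \& Chemical Engineering} 30 (2006).
\bibitem{jenkinson2019} O. Jenkinson. Ergodic optimization in dynamical systems. \emph{Ergodic Theory and Dynamical Systems} 39 (2019).
\bibitem{jungel2006} A. J\"ungel and D. Matthes. An algorithmic construction of entropies in higher-order nonlinear PDEs. \emph{Nonlinearity} 19 (2006).
\bibitem{kozyakin1990} V. S. Kozyakin. Algebraic unsolvability of problem of absolute stability of desynchronized systems. \emph{Automation and Remote Control} 51 (1990).
\bibitem{lasserre2008} J. B. Lasserre, D. Henrion, C. Prieur and E. Tr\'elat. Nonlinear optimal control via occupation measures and LMI-relaxations. \emph{SIAM Journal on Control and Optimization} 47 (2008).
\bibitem{deleeuw1965} K. de Leeuw. On $L_p$ multipliers. \emph{Annals of Mathematics} 81 (1965).
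\bibitem{macdonald1978} N. MacDonald. \emph{Time Lags in Biological Models}. Springer, 1978.
\bibitem{mason2006} P. Mason, U. Boscain and Y. Chitour. Common polynomial Lyapunov functions for linear switched systems. \emph{SIAM Journal on Control and Optimization} 45 (2006).
\bibitem{pates2024} R. Pates and A. Rantzer. Optimal control on positive cones. arXiv:2407.18774 (2024).
\bibitem{pillai2002} H. K. Pillai and J. C. Willems. Lossless and dissipative distributed systems. \emph{SIAM Journal on Control and Optimization} 40 (2002).
\bibitem{rantzer1996} A. Rantzer. On the Kalman-Yakubovich-Popov lemma. \emph{Systems \& Control Letters} 28 (1996).
\bibitem{reznick1995} B. Reznick. Uniform denominators in Hilbert's seventeenth problem. \emph{Mathematische Zeitschrift} 220 (1995).
\bibitem{rosier2000} L. Rosier and E. D. Sontag. Remarks regarding the gap between continuous, Lipschitz, and differentiable storage functions for dissipation inequalities appearing in $H_\infty$ control. \emph{Systems \& Control Letters} 41 (2000).
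\bibitem{tobasco2018} I. Tobasco, D. Goluskin and C. R. Doering. Optimal bounds and extremal trajectories for time averages in nonlinear dynamical systems. \emph{Physics Letters A} 382 (2018).
\bibitem{trentelman1997} H. L. Trentelman and J. C. Willems. Every storage function is a state function. \emph{Systems \& Control Letters} 32 (1997).
\bibitem{vmr} E. Vladu, A. Megretski and A. Rantzer. On integral linear constraints on convex cones. arXiv:2604.01511 (2026).
\bibitem{wilkie1996} A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{Journal of the American Mathematical Society} 9 (1996).
\bibitem{willems1971} J. C. Willems. Least squares stationary optimal control and the algebraic Riccati equation. \emph{IEEE Transactions on Automatic Control} 16 (1971).
\bibitem{zhou1996} K. Zhou, J. C. Doyle and K. Glover. \emph{Robust and Optimal Control}. Prentice Hall, 1996.
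\end{thebibliography}

\end{document}
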